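\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\RR{\mathbb{R}}
\newcommand\Rd{\mathbb{R}^d}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\vy{\boldsymbol{y}}
\newcommand\vz{\boldsymbol{z}}
\newcommand\vt{\boldsymbol{t}}
\newcommand\vc{\boldsymbol{c}}
\newcommand\ve{\boldsymbol{e}}
\newcommand\vA{\mathsf{A}}
\newcommand\MM{\mathcal{M}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Schoenberg and Bochner Problems for Positive Definite Multi-Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

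\begin{abstract}
In this article, we determine all strictly positive definite radial multi-kernels of even order $m\geq4$, with or without polynomial side conditions. Strict positive definiteness on the real line already forces complete monotonicity, and hence holds in every dimension. For translation invariant multi-kernels, we prove that positive definiteness and strict positive definiteness are both undecidable, so that Bochner's criterion has no effective analogue. The radial multi-kernels give closed-form interpolation systems for Besov spaces, with errors of optimal order.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that the values $y_1,\ldots,y_n$ of an unknown function are given at pairwise distinct points $\vx_1,\ldots,\vx_n\in\Rd$. A kernel $K_2$ fits these data by the function $\sum_ic_iK_2(\cdot,\vx_i)$ and a linear system. Ye \cite{Ye} replaced $K_2$ by a symmetric multi-kernel $K_m:(\Rd)^m\to\RR$ of even order $m$, with the interpolant
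\begin{equation}\label{eq:sm}
\sum_{i_2,\ldots,i_m=1}^{n}K_m(\cdot,\vx_{i_2},\ldots,\vx_{i_m})c_{i_2}\cdots c_{i_m}.
\end{equation}
The resulting multi-linear system is solvable when $K_m$ is positive definite, and uniquely solvable when $K_m$ is strictly positive definite. The examples in \cite{Ye} are series of products of Mercer eigenfunctions. Their interpolants have minimal norm in the reproducing kernel Banach spaces of \cite{XuYe}.

For $m=2$, no eigenfunctions are needed to choose a kernel. Bochner's theorem recognizes the translation invariant positive definite kernels. Schoenberg's theorem \cite{Schoenberg} identifies the radial kernels that work in all dimensions with the completely monotone functions. Micchelli \cite{Micchelli} and Guo, Hu, and Sun \cite{GHS} extended it to polynomial side conditions; see \cite{Wendland} for all these results. Here, we find out what becomes of them when $m\geq4$.

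A radial kernel is a function of the distance from $(\vz_1,\vz_2)$ to the diagonal. We keep this definition for all orders. Let
\begin{equation}\label{eq:radial}
\rho(\vz_1,\ldots,\vz_m):=\min_{\vt\in\Rd}\sum_{i=1}^m\abs{\vz_i-\vt}^2=\frac1m\sum_{i<j}\abs{\vz_i-\vz_j}^2,
\qquad K_m^\varphi:=\varphi\circ\rho,
\end{equation}
where $\varphi:[0,\infty)\to\RR$ is continuous. We call $K_m^\varphi$ a \emph{radial multi-kernel}.

Our first main result, Theorem \ref{thm:main}, shows that for $m\geq4$ and \emph{any single} dimension $d$, the multi-kernel $K_m^\varphi$ is strictly positive definite if and only if $\varphi$ is completely monotone and not constant. Under side conditions of degree less than $\ell$, the same criterion applies to $(-1)^{m\ell/2}\varphi^{(m\ell/2)}$. Thus, the dependence on the dimension, which is typical of order two, disappears. For $m=4$ and $d\geq2$, unique solvability of the interpolation systems alone forces $\varphi$ or $-\varphi$ to be completely monotone (Theorem \ref{thm:unique}).

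Our second main result, Theorem \ref{thm:undec}, shows that translation invariance does not suffice for a criterion of this kind. In a fixed finite-dimensional space of shifted Gaussian multi-kernels, no algorithm decides positive definiteness or strict positive definiteness. Finally, Theorems \ref{thm:opt} and \ref{thm:besov} give the optimal recoveries and the error analysis. In particular, the Mat\'ern multi-kernels have the Besov spaces $B^\gamma_{p,p}(\Rd)$, $p=m/(m-1)$, as native spaces.

Expansions of the type \eqref{eq:sm} also occur for Fourier transforms in weighted $L_p$ spaces \cite{FHY} and for tensor kernels \cite{SSR}. Those works construct multi-kernels from given features. A different positivity notion, in which all but two variables are frozen, is studied in \cite{Bilyk}. Among ordinary kernels, independence of the dimension is known for dot product kernels on $\Rd$, $d\geq2$ \cite{LuSun}. For a single tensor, both of our decision problems are decidable by Tarski's theorem, although convexity of quartic forms is NP-hard \cite{AOPT}. We know of no earlier characterization or undecidability theorem for the multi-kernels of \cite{Ye}.

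\section{Positive Definite Multi-Kernels and Convex Forms}

In this section, we recall the notions of \cite{Ye} and add side conditions. Throughout, $m$ is a positive even integer, multi-kernels are symmetric, and a form is a homogeneous polynomial. Let $\MM_\ell(\Rd)$ be the space of finitely supported real measures that annihilate the polynomials of degree less than $\ell$. There is no constraint when $\ell=0$. We write
\[
K_m[\mu_1,\ldots,\mu_m]:=\int K_m\,d(\mu_1\otimes\cdots\otimes\mu_m),\qquad Q(\mu):=K_m[\mu,\ldots,\mu].
\]
Let $\vA_m:=(K_m(\vx_{i_1},\ldots,\vx_{i_m}))$ and $\mu_{\vc}:=\sum_ic_i\delta_{\vx_i}$. In tensor notation, $Q(\mu_{\vc})=\vA_m\vc^m$. The gradient of this form is $m\vA_m\vc^{m-1}$, and the function \eqref{eq:sm} interpolates the data exactly when
\begin{equation}\label{eq:system}
\vA_m\vc^{m-1}=\vy.
\end{equation}

\begin{definition}
A multi-kernel $K_m$ is \emph{positive definite} on $\MM_\ell(\Rd)$ if $Q(\mu)>0$ for all nonzero $\mu\in\MM_\ell(\Rd)$. It is \emph{strictly positive definite} on $\MM_\ell(\Rd)$ if
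\[
K_m[\mu-\eta,\mu,\ldots,\mu]>K_m[\mu-\eta,\eta,\ldots,\eta]
\]
for all distinct $\mu,\eta\in\MM_\ell(\Rd)$. For $\ell=0$, these are the definitions of \cite{Ye}, and we say ``on $\Rd$''.
\end{definition}

The second condition says that the gradient of $Q$ is strictly monotone on each finite-dimensional subspace.

\begin{proposition}\label{pro:convex}
For a form $Q$ of degree $m$ on a finite-dimensional space, the following are equivalent:
(a) $\nabla Q$ is strictly monotone;
(b) $Q$ is positive definite and convex;
(c) $Q\geq0$ and $Q^{1/m}$ is a norm;
(d) $Q$ is positive definite and $\nabla Q$ is bijective.
\end{proposition}
\begin{proof}
Condition (a) means that $Q$ is strictly convex. Its equivalence with (b) and (c) is \cite[Theorem 2.1]{AKH}. If $Q$ is positive definite, then $Q$ minus any linear functional attains its minimum, so $\nabla Q$ is onto. Hence, (a) and (b) give (d). Under (d), each $\vc$ is the only critical point of $Q-\langle\nabla Q(\vc),\cdot\rangle$ and is therefore its minimizer. Thus, $Q$ lies above all its tangent planes, which gives (b).
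\end{proof}

\section{Radial Multi-Kernels and Completely Monotone Functions}

In this section, we characterize the strictly positive definite radial multi-kernels. A function $\chi\in C^\infty(0,\infty)$ is \emph{completely monotone} if $(-1)^j\chi^{(j)}\geq0$ for all $j\geq0$. By Bernstein's theorem \cite{Widder}, this means that $\chi(s)=\int_{[0,\infty)}e^{-as}\,d\nu(a)$ for a positive measure $\nu$.

Let $g_a(\vx):=e^{-a\abs{\vx}^2}$ for $a>0$. If $\bar{\vz}$ is the mean of $\vz_1,\ldots,\vz_m$, then $\sum_i\abs{\vz_i-\vt}^2=\rho+m\abs{\vt-\bar{\vz}}^2$. Therefore,
\begin{equation}\label{eq:gauss}
e^{-a\rho(\vz_1,\ldots,\vz_m)}=\left(\frac{ma}{\pi}\right)^{d/2}\int_{\Rd}\prod_{i=1}^mg_a(\vt-\vz_i)\,d\vt,
\end{equation}
and
\begin{equation}\label{eq:Ga}
G_a(\mu):=\int e^{-a\rho}\,d\mu^{\otimes m}=\left(\frac{ma}{\pi}\right)^{d/2}\norm{g_a*\mu}_{L_m}^m.
\end{equation}
Since the translates of $g_a$ are linearly independent, $G_a$ is positive definite and convex on $\MM_0(\Rd)$. The next proposition adapts Micchelli's argument \cite{Micchelli}.

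\begin{proposition}\label{pro:rep}
Suppose that $(-1)^j\varphi^{(j)}(s)=\int_{[0,\infty)}e^{-as}\,d\nu(a)$ for $s>0$, with $\nu\geq0$. If $\mu\in\MM_L(\Rd)$ and $mL/2\geq j$, then $a^{-j}G_a(\mu)$ extends continuously to $a=0$, and
\[
\int\varphi(\rho)\,d\mu^{\otimes m}=\int_{[0,\infty)}a^{-j}G_a(\mu)\,d\nu(a).
\]
\end{proposition}
\begin{proof}
If $i<j$, then $\rho^i$ has degree less than $mL$. Each of its monomials has degree less than $L$ in one of $\vz_1,\ldots,\vz_m$. Hence, $\int\rho^i\,d\mu^{\otimes m}=0$, which proves the first assertion. For $\varepsilon>0$, Taylor's formula gives
\[
\varphi(\varepsilon+s)=\sum_{i<j}\frac{\varphi^{(i)}(\varepsilon)}{i!}s^i
+\int e^{-a\varepsilon}a^{-j}\Bigl(e^{-as}-\sum_{i<j}\frac{(-as)^i}{i!}\Bigr)d\nu(a).
\]
We put $s=\rho$, integrate against $\mu^{\otimes m}$, and let $\varepsilon\downarrow0$ by monotone convergence.
\end{proof}

For the converse, we use a variant of the Post--Widder inversion \cite{Widder}. It shows that complete monotonicity follows from any family of positivity tests that singles out one Gaussian scale.

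\begin{proposition}\label{pro:inv}
Let $\abs{\varphi(s)}\leq C(1+s)^J$ for an integer $J\geq0$. Let $\sigma_N$ be real measures on $(0,\infty)$ with $\int(1+r)^J\,d\abs{\sigma_N}(r)<\infty$ and $w_N(a):=\int e^{-ar}\,d\sigma_N(r)\geq0$. Suppose that
\begin{itemize}
\item[(a)] $\int\varphi(r/b)\,d\sigma_N(r)\geq0$ for all $b>0$ and all $N$;
\item[(b)] there is $a_0>0$ such that, for each continuous $F=O((1+1/a)^J)$ on $(0,\infty)$, the integrals $\int_0^\infty F(a)w_N(a)\,da/a$ exist and tend to $F(a_0)$.
\end{itemize}
Then $\varphi\in C^\infty(0,\infty)$, and $(-1)^j\varphi^{(j)}$ is completely monotone for all $j>J$.
\end{proposition}
\begin{proof}
For $s>0$, let
\[
\varphi_N(s):=\int_0^\infty\varphi(s/a)w_N(a)\frac{da}{a}=\int_0^\infty\varphi(u)w_N(s/u)\frac{du}{u}.
\]
By (b), $\varphi_N(s)\to\varphi(s/a_0)$. Let $D_hF(s):=F(s)-F(s+h)$ for $h>0$, and let $j>J$. The substitution $b=r/u$ shows that
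\[
\begin{split}
D_h^j\varphi_N(s)&=\int_0^\infty\varphi(u)\int e^{-sr/u}(1-e^{-hr/u})^j\,d\sigma_N(r)\frac{du}{u}\\
&=\int_0^\infty e^{-sb}(1-e^{-hb})^j\int\varphi(r/b)\,d\sigma_N(r)\frac{db}{b}\geq0.
\end{split}
\]
Fubini's theorem applies because $\abs{\varphi(r/b)}\leq C(1+r)^J(1+1/b)^J$ and $1-e^{-hb}\leq hb$. Letting $N\to\infty$, dividing by $h^j$, and letting $h\to0$, we obtain $(-1)^j\varphi^{(j)}\geq0$ as a distribution for every $j>J$. All high derivatives of $\varphi$ are thus measures, so $\varphi$ is smooth, and the assertion follows.
\end{proof}

We need one more computation. Let $d=1$, $\beta:=a/(1+a)$, and $\psi_\zeta(x):=e^{-(x-\zeta)^2}$ for $\zeta\in\mathbb{C}$. With the Hermite polynomial $H_L$, we have
\begin{equation}\label{eq:hermite}
\bigl(g_a*\psi_\zeta^{(L)}\bigr)(t)=(-1)^L\sqrt{\frac{\pi}{1+a}}\,\beta^{L/2}H_L\bigl(\sqrt\beta(t-\zeta)\bigr)e^{-\beta(t-\zeta)^2}.
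\end{equation}
We identify densities with measures. For $\zeta=0$, Equations \eqref{eq:Ga} and \eqref{eq:hermite} give
\begin{equation}\label{eq:betaprime}
G_a\bigl(\psi_0^{(L)}\bigr)=c\,a^{mL/2}(1+a)^{-mL/2-(m-1)/2},\qquad c>0.
\end{equation}

\begin{theorem}\label{thm:main}
Let $m\geq4$ be even, $\ell\geq0$, $k:=m\ell/2$, and $\varphi\in C[0,\infty)$. The following are equivalent.
\begin{itemize}
\item[(i)] $K_m^\varphi$ is strictly positive definite on $\MM_\ell(\Rd)$ for some $d\geq1$.
\item[(ii)] $K_m^\varphi$ is strictly positive definite on $\MM_\ell(\Rd)$ for every $d\geq1$.
\item[(iii)] $\varphi\in C^\infty(0,\infty)$, and $(-1)^k\varphi^{(k)}$ is completely monotone and not constant.
\end{itemize}
\end{theorem}
\begin{proof}
Under (iii), Proposition \ref{pro:rep} writes $Q$ as a mixture of the convex nonnegative forms $a^{-k}G_a$, and $\nu((0,\infty))>0$. Thus, (ii) follows from Proposition \ref{pro:convex}. Clearly, (ii) implies (i).

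Now we assume (i). By restriction to a line, we may take $d=1$. Then $\norm{\mu}:=Q(\mu)^{1/m}$ is a translation invariant norm on $\MM_\ell(\RR)$. The functions $\varphi(\cdot/b)$, $b>0$, also satisfy (i).

\emph{Step 1: growth.} Let $\mu_h:=(\delta_0-\delta_{-h})^{*\ell}$. For a positive integer $n$, the measure $\mu_{nh}$ is a sum of $n^\ell$ translates of $\mu_h$. Since $\norm{\mu_h}$ is bounded for $0<h\leq1$, we have $\norm{\mu_h}\leq C(1+h)^\ell$. Taking $h=\sqrt R$ and using the triangle inequality again, we obtain
\begin{equation}\label{eq:growth}
0\leq\int\varphi(R\rho)\,d(\mu_1*\lambda)^{\otimes m}\leq C_\lambda R^k,
\quad\text{for }R\geq1,\ \lambda\in\MM_0(\RR).
\end{equation}

Take $\lambda=\delta_0-\delta_{-1}$. On the support of $(\mu_1*\lambda)^{\otimes m}$, the function $\rho$ is maximal exactly when half of the variables equal $0$ and the others equal $-\ell-1$. These points all carry the same nonzero weight. Hence, there is $\theta\in(0,1)$ such that
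\[
\abs{\varphi(s)}\leq C\max_{[0,\theta s]}\abs{\varphi}+Cs^k
\]
for large $s$. By iteration, $\abs{\varphi(s)}\leq C(1+s)^J$ for some integer $J\geq0$.

\emph{Step 2: selection of one scale.} Fix an integer $L>\max\{J,\ell\}$. For $N\geq1$, let
\[
\zeta:=N(1+\mathrm{i}),\qquad\eta:=\psi_\zeta^{(L)}.
\]
Let $\sigma_N$ be the image of $\eta\otimes\bar\eta\otimes\mu_1^{\otimes(m-2)}$ under $\rho$. This measure is real by symmetry. It has no mass at $0$ and has finite absolute moments of all orders. We verify the hypotheses of Proposition \ref{pro:inv} for positive multiples of $\sigma_N$.

Convexity gives $K_m^\varphi[\lambda,\lambda,\mu_1,\ldots,\mu_1]\geq0$ for $\lambda\in\MM_\ell(\RR)$. Thus, taking $L$th differences in both variables of $K_m^\varphi[\delta_x,\delta_y,\mu_1,\ldots,\mu_1]$ produces a continuous positive semi-definite kernel of polynomial growth. We integrate it against $\psi_\zeta(x)\overline{\psi_\zeta(y)}$, move the differences to $\psi_\zeta$, and pass from difference quotients to derivatives. This gives $\int\varphi\,d\sigma_N\geq0$. The same argument applies to $\varphi(\cdot/b)$, so (a) holds.

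By Equations \eqref{eq:gauss} and \eqref{eq:hermite} and $\operatorname{Re}(t-\zeta)^2=t^2-2Nt$,
\begin{equation}\label{eq:wN}
w_N(a)=c\,\frac{\sqrt a\,\beta^L}{1+a}\int_\RR\abs{H_L\bigl(\sqrt\beta(t-\zeta)\bigr)}^2e^{-2\beta t^2+4\beta Nt}\,(g_a*\mu_1)(t)^{m-2}\,dt,
\end{equation}
where $c>0$ and $(g_a*\mu_1)(t)=\sum_{i=0}^\ell(-1)^i\binom{\ell}{i}e^{-a(t+i)^2}$. The integrand is nonnegative. Let $S:=(m-2)a+2\beta$ and $t_0:=2\beta N/S\in(0,N]$. Then
\[
-St^2+4\beta Nt=-S(t-t_0)^2+N^2\Theta(a),
\]
where
\[
\Theta(a):=\frac{4\beta^2}{S}=\frac{4}{m/a+2m-2+(m-2)a}.
\]
Because $m>2$, the function $\Theta$ increases strictly up to $a_0:=\sqrt{m/(m-2)}\in(1,2)$ and decreases strictly afterwards.

For $t\geq0$, we have $\abs{(g_a*\mu_1)(t)}\leq2^\ell e^{-at^2}$. Since $\beta\leq\min\{1,S\}$, the Hermite factor in Equation \eqref{eq:wN} is at most $C(N+\sqrt S\abs{t-t_0})^{2L}$. As $S\geq a$, the integral over $t\geq0$ is at most $CN^{2L}a^{-1/2}e^{N^2\Theta(a)}$. For $t<0$, the product of the Hermite factor and the exponential is at most $CN^{2L}$. Also, $\int(g_a*\mu_1)^{m-2}\,dt\leq Ca^{-1/2}$. Therefore,
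\begin{equation}\label{eq:upper}
w_N(a)\leq CN^{2L}\frac{a^L}{(1+a)^{L+1}}e^{N^2\Theta(a)},\quad\text{for all }a>0.
\end{equation}

If $a\in[1,2]$, then $t_0\geq cN$. For large $N$ and $\abs{t-t_0}\leq1$, it follows that $(g_a*\mu_1)(t)\geq\frac12e^{-at^2}$. The Hermite factor is at least $1$ there, because its argument has modulus at least $\sqrt\beta N$. Therefore,
\begin{equation}\label{eq:lower}
w_N(a)\geq ce^{N^2\Theta(a)},\quad\text{for }a\in[1,2]\text{ and large }N.
\end{equation}

We now normalize $\sigma_N$ so that $\int_0^\infty w_N(a)\,da/a=1$. Since $L>J$, Equations \eqref{eq:upper} and \eqref{eq:lower} show that the integral of $(1+1/a)^Jw_N(a)/a$ outside any neighborhood of $a_0$ tends to zero. This proves (b). Hence, $\varphi$ is smooth on $(0,\infty)$, and $\chi_j:=(-1)^j\varphi^{(j)}$ is completely monotone for $j>J$.

\emph{Step 3: descent to $j=k$.} We prove by downward induction that $\chi_j$ is completely monotone for $j\geq k$, and that $\chi_j(\infty)=0$ for $j>k$. Both statements hold for large $j$ by Step 2, since $\chi_j=-\chi_{j-1}'$. Let $j\geq k$, and assume them for $j+1$. Then $\chi_{j+1}(s)=\int_{(0,\infty)}e^{-as}\,d\nu(a)$ with $\nu\geq0$.

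Let $\mu$ be a sufficiently high convolution power of $\delta_0-\delta_{-1}$. Proposition \ref{pro:rep} and Equation \eqref{eq:growth} give, for $R\geq1$,
\[
CR^k\geq\int a^{-j-1}G_{Ra}(\mu)\,d\nu(a)\geq cR^{j+1}\nu([1/R,2/R]).
\]
Summing over dyadic intervals, we get $\nu((0,a])\leq Ca$ for $a\leq1$. Hence,
\[
0\leq-\chi_j'(s)=\chi_{j+1}(s)=O(1/s),\quad\text{as }s\to\infty.
\]
In particular, $\chi_j(\infty)\in[-\infty,\infty)$ exists. It remains to show that this limit is zero for $j>k$ and nonnegative for $j=k$. If $j=0$, then $\ell=0$, and convexity gives $K_m^\varphi(x,x,0,\ldots,0)\geq0$. This says that $\varphi((2-4/m)x^2)\geq0$ for all $x$, as required.

Let $j\geq1$, and suppose that $\chi_j(\infty)\neq0$. The bound on $\chi_j'$ shows that $\abs{\chi_j}$ is slowly varying, that is, $\chi_j(Rs)/\chi_j(R)\to1$ as $R\to\infty$ for each $s>0$. By Karamata's theorem \cite[Proposition 1.5.8]{BGT}, we have $\int_1^st^i\chi_j(t)\,dt\sim s^{i+1}\chi_j(s)/(i+1)$ for $i\geq0$. Integrating $j$ times gives $\varphi(s)\sim(-s)^j\chi_j(s)/j!$. Thus, for finitely supported $\mu$,
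\begin{equation}\label{eq:blowdown}
\lim_{R\to\infty}\frac{1}{R^j\chi_j(R)}\int\varphi(R\rho)\,d\mu^{\otimes m}
=\int\frac{(-\rho)^j}{j!}\,d\mu^{\otimes m}=:T_j(\mu).
\end{equation}

The number $T_j(\psi_0^{(\ell)})$ is the $j$th Taylor coefficient at $a=0$ of the function \eqref{eq:betaprime} with $L=\ell$. It is positive for $j=k$ and nonzero for $j>k$. We approximate the derivative by a difference quotient, approximate $\psi_0$ by a Riemann sum, and rescale. This yields a measure $\mu=\mu_1*\lambda$ for which $T_j(\mu)$ has the same sign. If $j>k$, then Equation \eqref{eq:blowdown} contradicts the upper bound in Equation \eqref{eq:growth}. If $j=k$, then the lower bound gives $\chi_k(\infty)>0$. The induction is complete.

Finally, if $\chi_k$ were constant, then $\varphi$ would be a polynomial of degree at most $k$. The form $Q$ would vanish on $\MM_{\ell+1}(\RR)$, contrary to (i).
\end{proof}

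\begin{remark}
For $\ell=0$, Theorem \ref{thm:main} admits the Gaussians, the inverse multiquadrics, and the Mat\'ern functions. It excludes every compactly supported $\varphi$, even on the line. For $0<\alpha<m\ell/2$, it admits $(-1)^{\lceil\alpha\rceil}(c+s)^\alpha$ with $c\geq0$ if $\alpha\notin\ZZ$, and $(-1)^{\alpha+1}s^\alpha\log s$ if $\alpha\in\ZZ$. These are the multiquadrics and thin-plate splines of order $m$. For $m=2$, the function $\Theta$ is increasing and Step 2 selects no scale, in agreement with the existence of Wendland's functions.
\end{remark}

Without strictness, Schoenberg's theorem keeps its classical shape, and the order can take the place of the dimension.

\begin{theorem}\label{thm:pd}
Let $\varphi\in C[0,\infty)$ be bounded. Then $K_m^\varphi$ is positive definite on $\Rd$ for infinitely many pairs $(m,d)$ if and only if $\varphi$ is completely monotone and not constant.
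\end{theorem}
\begin{proof}
Sufficiency follows from Proposition \ref{pro:rep}. For necessity, let $\eta$ have the density $\prod_{i=1}^d\psi_0'(x_i)$, and let $\sigma$ be the image of $\eta^{\otimes m}$ under $\rho$. Riemann sums give condition (a) of Proposition \ref{pro:inv}. By Equation \eqref{eq:betaprime}, the Laplace transform of $\sigma$ is
\[
w(a)=c\,a^{md/2}(1+a)^{-md/2-(m-1)d/2}.
\]
After normalization, $w(a)\,da/a$ is the law of the quotient of independent chi-square variables with $md$ and $(m-1)d$ degrees of freedom. This quotient times $(m-1)/m$ tends to $1$ in probability as $md\to\infty$. After a dilation of $\sigma$, condition (b) therefore holds with $J=0$. Thus, $-\varphi'$ is completely monotone. Testing $\varphi(R\rho)$ with a Gaussian density and letting $R\to\infty$ gives $\varphi(\infty)\geq0$. A constant multi-kernel is not positive definite.
\end{proof}

\begin{remark}
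One pair $(m,d)$ is not enough in Theorem \ref{thm:pd}. Young's inequality and Equation \eqref{eq:Ga} give $G_1\leq2^{(m-1)d/2}G_2$. Hence, $\varphi(s)=e^{-2s}-2^{-md}e^{-s}$ gives a positive definite multi-kernel on $\Rd$, although $\varphi$ changes sign. For $m\geq4$, one of its systems \eqref{eq:system} has several solutions, by Theorem \ref{thm:main} and Proposition \ref{pro:convex}.
\end{remark}

\section{Translation Invariant Multi-Kernels and Undecidability}

In this section, we keep translation invariance and give up radiality. Fix an even $m\geq4$ and $d\geq1$, and let $\ve$ be the first unit vector of $\Rd$. Let $W\subset\ZZ$ be finite. A form $F$ of degree $m$ on $\RR^W$, with symmetric coefficient tensor $(F_{k_1\ldots k_m})$, defines the translation invariant multi-kernel
\[
K_F(\vz_1,\ldots,\vz_m):=\sum_{k_1,\ldots,k_m\in W}F_{k_1\ldots k_m}\,e^{-\rho(\vz_1-k_1\ve,\ldots,\vz_m-k_m\ve)}.
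\]
In order two, Bochner's theorem shows that such a kernel is positive definite exactly when $\sum F_{k_1k_2}\cos((k_1-k_2)\xi)$ is nonnegative and not identically zero. This is decidable for rational coefficients.

We use Post's correspondence problem with seven pairs, which is undecidable \cite{MS}. An instance consists of two morphisms $\mathsf g,\mathsf h:\{1,\ldots,7\}^*\to\{1,2\}^*$. A solution is a nonempty word $w$ with $\mathsf g(w)=\mathsf h(w)$.

An \emph{array} is a finitely supported sequence $\omega=(\omega_n)_{n\in\ZZ}$ in $\RR^{90}$. Its $i$th \emph{track} is $(\omega_{n,i})_{n\in\ZZ}$. We split $\omega=(u,v)$, where $u_n$ and $v_n$ each consist of fifteen vectors $u_{n,\alpha},v_{n,\alpha}\in\RR^3$, $0\leq\alpha\leq14$. For a form $F$ on $\RR^{180}$, let
\[
\widehat F(\omega):=\sum_{n\in\ZZ}F(\omega_n,\omega_{n+1}).
\]
Let $\tilde u$ be obtained by raising each entry of $u$ to the power $m/2-1$, and let
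\[
E(\omega_n,\omega_{n+1}):=\epsilon_n^2:=\sum_{\alpha\neq\alpha'}\abs{\tilde u_{n,\alpha}}^2\abs{v_{n,\alpha'}}^2,\qquad\epsilon_n\geq0.
\]

The next proof starts from the standard encoding of words by $3\times3$ matrices, which goes back to Paterson \cite{Paterson}. For related undecidable properties of matrix products, see \cite{BT}. The difficulty here is that one fixed penalty must control arrays that only approximately encode a word, however long that word is.

\begin{proposition}\label{pro:B}
From an instance, one can compute a rational form $B$ on $\RR^{180}$, of degree $m-2$ in $u$ and degree $2$ in $v$, with the following properties. If there is no solution, then $\widehat B\geq\widehat E$. If there is a solution, then $\widehat B$ takes a negative value.
\end{proposition}
\begin{proof}
For a word $x$ over $\{1,2\}$, let $[x]$ be its value in base three and let $\abs{x}$ be its length. Distinct words have distinct values. Let $\xi(w):=([\mathsf g(w)],[\mathsf h(w)],1)^T$. Then $\xi(wj)=M_j\xi(w)$, where
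\[
M_j:=\begin{pmatrix}3^{\abs{\mathsf g(j)}}&0&[\mathsf g(j)]\\0&3^{\abs{\mathsf h(j)}}&[\mathsf h(j)]\\0&0&1\end{pmatrix}.
\]
Choose a rational $\theta>0$ with $\norm{\theta M_j}\leq1/2$ for all $j$. We define input and output maps on $\RR^3$ by
\[
\begin{aligned}
I_0z&:=z,&O_0z&:=0&&\text{(end a word)},\\
I_jz&:=z,&O_jz&:=\theta M_jz&&\text{(append $j$)},\\
I_{7+j}z&:=0,&O_{7+j}z&:=\theta z_3\,\xi(j)&&\text{(start with $j$)},
\end{aligned}
\]
for $1\leq j\leq7$. Let $z_{n,\alpha}$ be the entrywise product of $\tilde u_{n,\alpha}$ and $v_{n,\alpha}$. Put
\[
p_n:=\sum_\alpha I_\alpha z_{n,\alpha},\qquad q_n:=\sum_\alpha O_\alpha z_{n,\alpha},\qquad
\Gamma:=\sum_n\bigl(\epsilon_n^2+\abs{p_{n+1}-q_n}^2\bigr),
\]
and
\[
B(\omega_n,\omega_{n+1}):=35000\bigl(\epsilon_n^2+\abs{p_{n+1}-q_n}^2\bigr)+2(z_{n,0,1}-z_{n,0,2})^2-z_{n,0,3}^2.
\]

Suppose that $j_1\cdots j_L$ is a solution. At the times $n=1,\ldots,L+1$, we select the indices $7+j_1,j_2,\ldots,j_L,0$, respectively. For the selected index $\alpha$, let $u_{n,\alpha}:=(1,1,1)^T$ and $v_{n,\alpha}:=\theta^{n-1}\xi(j_1\cdots j_{n-1})$. Let all other entries vanish. Then $\Gamma=0$ and $\widehat B=-\theta^{2L}<0$.

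Now suppose that there is no solution, and take any array. Let $D(z)$ be the distance from $z$ to the cone $\mathcal C:=\{t\xi(w):t\in\RR,\ w\text{ nonempty}\}$. For all $\alpha$ and $z$, the definitions give
\[
\norm{O_\alpha}\leq\tfrac12,\qquad D(O_\alpha z)\leq\tfrac12D(I_\alpha z).
\]
Fix $n$, and choose $\alpha$ with $\abs{z_{n,\alpha}}$ maximal. For $\alpha'\neq\alpha$,
\[
\abs{z_{n,\alpha'}}^2\leq\abs{z_{n,\alpha}}\abs{z_{n,\alpha'}}
\leq\bigl(\abs{\tilde u_{n,\alpha}}\abs{v_{n,\alpha'}}\bigr)\bigl(\abs{\tilde u_{n,\alpha'}}\abs{v_{n,\alpha}}\bigr)\leq\epsilon_n^2.
\]
Hence, $\abs{p_n-I_\alpha z_{n,\alpha}}\leq14\epsilon_n$ and $\abs{q_n-O_\alpha z_{n,\alpha}}\leq7\epsilon_n$. It follows that
\[
D(p_{n+1})\leq\tfrac12D(p_n)+14\epsilon_n+\abs{p_{n+1}-q_n}.
\]
These sequences are finitely supported, so taking $\ell_2$ norms gives $\sum_nD(p_n)^2\leq30^2\Gamma$. Whether or not $\alpha=0$, we also have $D(z_{n,0})\leq D(p_n)+14\epsilon_n$. Thus,
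\[
\sum_nD(z_{n,0})^2\leq44^2\Gamma.
\]

For each nonempty $w$, the integer $[\mathsf g(w)]-[\mathsf h(w)]$ is nonzero. Therefore, $\abs{z_3}\leq\abs{z_1-z_2}$ on $\mathcal C$. For any $z\in\RR^3$, this yields $\abs{z_3}\leq\abs{z_1-z_2}+3D(z)$, and hence
\[
z_3^2\leq2(z_1-z_2)^2+18D(z)^2.
\]
We conclude that $\widehat B\geq(35000-18\cdot44^2)\Gamma\geq\Gamma\geq\widehat E$.
\end{proof}

We next turn nonnegativity into convexity. For $m=4$, this is a localized version of the reduction in \cite{AOPT}.

\begin{proposition}\label{pro:F}
From an instance, one can compute a positive definite rational form $F$ of degree $m$ on $\RR^{180}$ such that
\begin{equation}\label{eq:Fexp}
\widehat F(u,\tau v)=\widehat F(u,0)+\tau^2\widehat B(u,v)+O(\tau^4),\quad\text{as }\tau\to0,
\end{equation}
and such that $\widehat F$ is convex if there is no solution.
\end{proposition}
\begin{proof}
Write a point of $\RR^{180}$ as $(U,V)$, where $U=(u_n,u_{n+1})$ and $V=(v_n,v_{n+1})$. Let $s:=\abs{U}$ and $t:=\abs{V}$. For a direction $(U',V')$, let $x:=\abs{U'}$ and $y:=\abs{V'}$. Let $\Lambda$ be $m^2$ times the sum of the absolute values of the coefficients of $B$. We define
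\[
F:=B+\Lambda R,\qquad R:=17m(s^m+t^m)+s^{m-4}t^4.
\]
Since $\abs{B}\leq\Lambda(s^m+t^m)$, the form $F$ is positive definite. Equation \eqref{eq:Fexp} is immediate.

Suppose that there is no solution. The second derivative of $B$ in the direction $(U',V')$ has a $UU$ part, a mixed part, and a $VV$ part. The first two are bounded in absolute value by $\Lambda s^{m-4}t^2x^2$ and $\Lambda s^{m-3}txy$, respectively. The $VV$ parts sum over $n$ to $2\widehat B(u,v')\geq0$.

If $m=4$, then the $UU$ parts sum to $2\widehat B(u',v)\geq0$. The second derivative of $R$ satisfies $R''\geq s^2x^2+t^2y^2\geq stxy$. Hence, $\widehat F$ is convex.

If $m\geq6$, then
\[
R''\geq17m^2(s^{m-2}x^2+t^{m-2}y^2)+2s^{m-6}t^4x^2+4s^{m-4}t^2y^2-8ms^{m-5}t^3xy.
\]
By the inequality $8mab\leq16m^2a^2+b^2$,
\[
8ms^{m-5}t^3xy\leq
\begin{cases}
16m^2s^{m-2}x^2+s^{m-4}t^2y^2,&t\leq s,\\
16m^2t^{m-2}y^2+s^{m-6}t^4x^2,&s\leq t.
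\end{cases}
\]
Therefore,
\[
R''\geq m^2s^{m-2}x^2+s^{m-6}t^4x^2+3s^{m-4}t^2y^2\geq s^{m-4}t^2x^2+s^{m-3}txy.
\]
Thus, $\Lambda R''$ dominates the $UU$ part and the mixed part, and $\widehat F$ is convex.
\end{proof}

\begin{theorem}\label{thm:undec}
There is a set $W$ of $180$ integers such that, for each even $m\geq4$ and each $d\geq1$, both of the following problems are undecidable. The input is a rational form $F$ of degree $m$ on $\RR^W$.
\begin{itemize}
\item[(i)] Is $K_F$ positive definite on $\Rd$?
\item[(ii)] Given that $K_F$ is positive definite on $\Rd$, is it strictly positive definite? Equivalently, are all its systems \eqref{eq:system} uniquely solvable?
\end{itemize}
\end{theorem}
\begin{proof}
Let $M:=2^{91}$ and $W:=\{2^i,M+2^i:1\leq i\leq90\}$. We identify the variables indexed by $2^i$ and $M+2^i$ with $\omega_{n,i}$ and $\omega_{n+1,i}$. For any form $P$ of degree $m$ on $\RR^W$, let
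\[
\mathcal I_P(f):=\int_{\Rd}P\bigl((f(\vt+k\ve))_{k\in W}\bigr)\,d\vt.
\]
By H\"older's inequality, $\mathcal I_P$ is continuous on $L_m(\Rd)$. By Equation \eqref{eq:gauss},
\[
K_P[\mu,\ldots,\mu]=(m/\pi)^{d/2}\,\mathcal I_P(g_1*\mu).
\]
The functions $g_1*\mu$, $\mu\in\MM_0(\Rd)$, are dense in $L_m(\Rd)$. Indeed, an annihilating function has zero convolution with $g_1$, and the Fourier transform of $g_1$ has no zeros.

Define $(T_{\vt}f)_{n,i}:=f(\vt+(Mn+2^i)\ve)$. If $f$ is bounded and compactly supported, then $T_{\vt}f$ is an array, and
\begin{equation}\label{eq:fibres}
\mathcal I_P(f)=\int_{[0,M)\times\RR^{d-1}}\widehat P(T_{\vt}f)\,d\vt.
\end{equation}
Given an instance, we take $B$ and $F$ from Propositions \ref{pro:B} and \ref{pro:F}. The multi-kernel $K_F$ is always positive definite, because $F$ is.

Suppose that there is no solution. By Equation \eqref{eq:fibres} and continuity, $\mathcal I_B\geq\mathcal I_E$ and $\mathcal I_F$ is convex on $L_m(\Rd)$. Thus, $K_F$ is strictly positive definite. For $\mu\neq0$, the analytic function $g_1*\mu$ is nonzero almost everywhere, so $\mathcal I_E(g_1*\mu)>0$. Thus, $K_B$ is positive definite.

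Suppose that there is a solution, and choose $(u,v)$ with $\widehat B(u,v)<0$. For an array $\omega$, let $f_\omega$ equal $\omega_{n,i}$ on the cube $(Mn+2^i)\ve+[0,1)^d$ and vanish outside these cubes. Only the cubes $j\ve+[0,1)^d$, $0\leq j<M$, contribute to Equation \eqref{eq:fibres}. On the cube with $j=0$, we have $T_{\vt}f_\omega=\omega$.

The differences $2^{i'}-2^i$, $i\neq i'$, are distinct modulo $M$. Hence, on a cube with $j\neq0$, the array $T_{\vt}f_\omega$ has at most one nonzero track, which is a shift of one fixed track of $\omega$. The form $\widehat B$ vanishes on such arrays. Therefore,
\[
\mathcal I_B(f_{(u,v)})=\widehat B(u,v)<0,\qquad
\mathcal I_F(f_{(u,\tau v)})=\widehat F(u,\tau v)+c_0+c_1\tau^m,
\]
with constants $c_0,c_1$. By Equation \eqref{eq:Fexp}, the last function has a negative second derivative at $\tau=0$. By density, $K_B$ is not positive definite and $K_F$ is not strictly positive definite.

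An algorithm for (i) or (ii) would thus solve Post's problem. The equivalence in (ii) is Proposition \ref{pro:convex}.
\end{proof}

\section{Interpolations, Native Spaces, and Error Analysis}

In this section, we return to the radial multi-kernels and the scattered data. We first show that, in order four, no positivity assumption is needed to obtain complete monotonicity.

\begin{theorem}\label{thm:unique}
Let $m=4$, $d\geq2$, and $\varphi\in C[0,\infty)$. The system \eqref{eq:system} for $K_4^\varphi$ has exactly one solution for every set of data if and only if $\varphi$ or $-\varphi$ is completely monotone and not constant.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:main} and Proposition \ref{pro:convex}. Conversely, suppose that all the systems are uniquely solvable. Then $\varphi$ is not constant and $\varphi(0)\neq0$. We may assume that $\varphi(0)>0$. By the same two results, it suffices to prove that all the forms $Q(\vc)=\vA_4\vc^4$ are positive definite.

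The minimum of $Q$ on the unit sphere is never zero, since $\nabla Q$ would vanish at a minimizer. The space of ordered $n$-tuples of distinct points is connected. Hence, the sign of this minimum depends only on $n$. It is positive for $n=1$.

For $n=2$, choose $r=\abs{\vx_1-\vx_2}^2$ with $\varphi(r)\neq\varphi(0)$. Direct expansion gives
\[
Q(u+v,u-v)=a_0u^4+a_1u^2v^2+a_2v^4,\qquad a_1=12(\varphi(0)-\varphi(r))\neq0.
\]
Injectivity of the gradient gives $a_0a_2\neq0$. If $a_0a_1<0$, then the $u$ derivative vanishes at some point with $u\neq0$. The points $(u,v)$ and $(-u,v)$ would then have the same gradient. Thus, $a_0a_1>0$, and likewise $a_1a_2>0$. Since $\varphi(0)>0$, the form is positive definite.

Let $n\geq3$. Suppose that the sign is positive for $n-1$ and negative for $n$. Then $Q$ is positive definite on each coordinate hyperplane. Let $O$ be an open orthant with $c_n>0$ on which $Q$ takes a negative value. On $\overline O\cap\{c_n=1\}$, the function $Q$ is coercive and is positive on the relative boundary. It therefore has a negative minimum at an interior point $\vc$. By Euler's identity, $\nabla Q(\vc)=(0,\ldots,0,4Q(\vc))$. A positive multiple of $\vc$ solves $\nabla Q=(0,\ldots,0,-1)$, so $O$ is unique.

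The pair $\{O,-O\}$ depends locally constantly on the data points and is therefore constant. In particular, it is invariant under all permutations of the coordinates. Since $n\geq3$, the orthant $O$ must be the positive one. But all entries of $\vA_4$ are positive when the points are close together, a contradiction.
\end{proof}

Theorem \ref{thm:unique} fails in order two, where the multiquadric $\sqrt{1+s}$ gives nonsingular matrices \cite{Micchelli}.

Now let $\varphi$ satisfy condition (iii) of Theorem \ref{thm:main}, and let $\norm{\mu}:=Q(\mu)^{1/m}$. The \emph{native space} consists of the functions $f:\Rd\to\RR$ with finite semi-norm
\[
\abs{f}_\varphi:=\sup\{\abs{\mu(f)}:\mu\in\MM_\ell(\Rd),\ \norm{\mu}\leq1\}.
\]
We assume that no nonzero polynomial of degree less than $\ell$ vanishes at all data points. Following \cite{Ye}, we use the power function
\[
P_m(\vx):=\min\{\norm{\delta_{\vx}-\mu_{\boldsymbol\vartheta}}:\boldsymbol\vartheta\in\RR^n,\ \delta_{\vx}-\mu_{\boldsymbol\vartheta}\in\MM_\ell(\Rd)\}.
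\]

\begin{theorem}\label{thm:opt}
There are a unique $\vc$ with $\mu_{\vc}\in\MM_\ell(\Rd)$ and a unique polynomial $\varpi$ of degree less than $\ell$ such that
\[
s_m(\vx):=K_m^\varphi[\delta_{\vx},\mu_{\vc},\ldots,\mu_{\vc}]+\varpi(\vx)
\]
interpolates the data. Every interpolant $f$ in the native space satisfies
\[
\abs{f}_\varphi\geq\abs{s_m}_\varphi=(\vA_m\vc^m)^{1-1/m},\qquad
\abs{f(\vx)-s_m(\vx)}\leq2\abs{f}_\varphi P_m(\vx).
\]
\end{theorem}
\begin{proof}
Let $V:=\{\vc:\mu_{\vc}\in\MM_\ell(\Rd)\}$. Its orthogonal complement consists of the data of the polynomials of degree less than $\ell$. Proposition \ref{pro:convex} gives exactly one $\vc\in V$ with $\vy-\vA_m\vc^{m-1}\in V^\perp$. This vector determines $\varpi$.

The assertions on $\abs{s_m}_\varphi$ are trivial if $\vc=0$. Otherwise, for $\mu\in\MM_\ell(\Rd)$,
\[
\abs{\mu(s_m)}=\norm{\mu_{\vc}}^{m-1}\abs{\frac{d}{d\tau}\Big|_{\tau=0}\norm{\mu_{\vc}+\tau\mu}}\leq\norm{\mu_{\vc}}^{m-1}\norm{\mu}.
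\]
Every interpolant has $\mu_{\vc}(f)=\mu_{\vc}(s_m)=\norm{\mu_{\vc}}^m$. Thus, $\abs{f}_\varphi\geq\norm{\mu_{\vc}}^{m-1}=\abs{s_m}_\varphi$. The error bound follows by applying $\delta_{\vx}-\mu_{\boldsymbol\vartheta}$ to $f-s_m$.
\end{proof}

Finally, we take $\ell=0$, $p:=m/(m-1)$, and any $\gamma>d/p$. Let $\alpha:=m(\gamma-d/p)/2$. We consider the Mat\'ern function
\begin{equation}\label{eq:matern}
\varphi(s):=\int_0^\infty e^{-as-1/a}a^{-\alpha-1}\,da=2s^{\alpha/2}\mathcal K_\alpha(2\sqrt s),
\end{equation}
where $\mathcal K_\alpha$ is the modified Bessel function of the second kind.

\begin{theorem}\label{thm:besov}
The native space of $K_m^\varphi$, with $\varphi$ as in Equation \eqref{eq:matern}, is $B^\gamma_{p,p}(\Rd)$ with an equivalent norm. Suppose further that $\gamma\notin\ZZ$ and that the data points lie in a bounded Lipschitz domain $\Omega$, with sufficiently small fill distance $h:=\sup_{\vx\in\Omega}\min_i\abs{\vx-\vx_i}$. If $s_m$ interpolates $f\in B^\gamma_{p,p}(\Rd)$, then
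\[
\norm{f-s_m}_{L_q(\Omega)}\leq Ch^{\gamma-d(1/p-1/q)_+}\norm{f}_{B^\gamma_{p,p}},\quad\text{for }1\leq q\leq\infty,
\]
where $C$ depends neither on $f$ nor on the points.
\end{theorem}
\begin{proof}
Proposition \ref{pro:rep}, Equation \eqref{eq:Ga}, and the substitution $\tau=1/(4a)$ give
\[
\norm{\mu}^m=c\int_0^\infty\tau^{m\gamma/2}e^{-4\tau}\norm{e^{\tau\Delta}\mu}_{L_m}^m\frac{d\tau}{\tau}.
\]
Since $\norm{e^{\tau\Delta}\mu}_{L_m}$ is nonincreasing in $\tau$, the norm $\norm{\mu}$ is equivalent to
\[
\norm{e^\Delta\mu}_{L_m}+\Bigl(\int_0^1\tau^{m\gamma/2}\norm{e^{\tau\Delta}\mu}_{L_m}^m\frac{d\tau}{\tau}\Bigr)^{1/m}.
\]
This is an equivalent norm of $B^{-\gamma}_{m,m}(\Rd)$ \cite[Chapter 5]{LR}, and the dual of that space is $B^\gamma_{p,p}(\Rd)$ \cite[Section 2.11]{Triebel}. Because $\gamma>d/p$, the dual consists of continuous functions, and pairing with $\delta_{\vx}$ is evaluation. By the Hahn--Banach theorem, $\MM_0(\Rd)$ is dense in $B^{-\gamma}_{m,m}(\Rd)$. This identifies the native space.

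For $\gamma\notin\ZZ$, we have $B^\gamma_{p,p}=W^{\gamma,p}$. The sampling inequality of \cite{ALT} states that, for $p>1$, $\gamma>d/p$, and small $h$, every $u\in W^{\gamma,p}(\Omega)$ that vanishes at the data points satisfies
\[
\norm{u}_{L_q(\Omega)}\leq Ch^{\gamma-d(1/p-1/q)_+}\norm{u}_{W^{\gamma,p}(\Omega)}.
\]
We apply it to $u=f-s_m$ and use $\abs{f-s_m}_\varphi\leq2\abs{f}_\varphi$ from Theorem \ref{thm:opt}.
\end{proof}

For quasi-uniform points, the error in Theorem \ref{thm:besov} has the order $n^{-\gamma/d+(1/p-1/q)_+}$. No method that uses $n$ function values has a better worst-case order on this space \cite{NT}. We leave open whether Theorem \ref{thm:unique} holds for $m\geq6$, and which radial multi-kernels are positive definite, without strictness, for one fixed pair $(m,d)$ with $m\geq4$.

\end{document}
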